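\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Block Systems in Orlicz Spaces Close to $L^2$]{The Block Length Needed for Constant $\Lambda_p$ Style Bounds in Orlicz Spaces Close to $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $\alpha>0$, let $\|\cdot\|_\Phi$ be the norm of $L^2(\log L)^\alpha$, and let $\varphi_1,\dots,\varphi_n$ be orthogonal functions bounded by $1$ on a probability space. Burstein proved a $\Lambda_p$ style bound in this norm, with a factor $(\log\log n)^{\alpha/2}$, for a random subsystem of about $n/\log^{\alpha+1}n$ functions. We determine what is gained by replacing single functions with short blocks. If $mb\le n$, then with probability at least $3/4$, a family of $m$ random disjoint blocks $\psi_j=b^{-1/2}\sum\pm\varphi_i$ of length $b$ satisfies, for all $a\in\C^m$,
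$$
\Big\|\sum_{j=1}^m a_j\psi_j\Big\|_\Phi^2\le K(\alpha)\left(1+\frac mn\log^\alpha n+\frac1b\log^\alpha\Big(e+\frac{\log n}{\log(en/m)}\Big)\right)\|a\|_2^2 .
$$

For the trigonometric system, and for the characters of any finite abelian group, we prove a matching lower bound for every $m$-dimensional space spanned by $b$-term polynomials. Thus blocks of length about $(\log\log n)^\alpha$ give a constant bound in dimension about $n/\log^\alpha n$, and for these systems neither order can be improved.

The upper bound comes from a block analogue of Talagrand's restriction theorem that has no logarithm. For an operator from $l^2_n$ into a $2$-smooth space, random blocks of length $b$ divide the norm by $\sqrt b$, up to constants, until it reaches the largest norm of a column.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Functions are defined on a probability space $(\Omega,P)$. The symbols $\E$ and $\Pr$ refer to auxiliary random choices, logarithms are natural, and $[n]=\{1,\dots,n\}$. The starting point is Bourgain's solution of the $\Lambda(p)$-set problem \cite{Bourgain}.

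\begin{theorem}[Bourgain]
Let $p>2$, and let $(\varphi_i)_{i=1}^n$ be orthogonal with $\|\varphi_i\|_\infty\le1$. Some $I\subset[n]$ with $|I|\ge n^{2/p}$ satisfies $\|\sum_{i\in I}a_i\varphi_i\|_p\le C(p)\|a\|_2$ for all $a$.
\end{theorem}

Talagrand derived this from a theorem on restricting operators to random sets of coordinates; see \cite{Tal95} and \cite[Theorem 19.3.1]{Tal21}. Burstein, Iosevich and Krause \cite{BIK} recently gave a proof by greedy approximation.

Fix $\alpha>0$ and a Young function $\Phi$ that equals $u^2\log^\alpha u$ for $u\ge u_0(\alpha)$ and is a positive multiple of $u^2$ below $u_0(\alpha)$. We use only that $\Phi(u)$ is comparable to $u^2\log^\alpha(e+u)$. The space $L^2(\log L)^\alpha$ carries the Luxemburg norm
$$
\|f\|_\Phi=\inf\Big\{k>0:\int\Phi(|f|/k)\,dP\le1\Big\}.
$$

Ryou \cite{Ryou} extended Bourgain's theorem for the trigonometric system to a class of Young functions $\Psi$ that includes $u^p\log^\alpha u$ for $p>2$. His sets have size $\Psi^{-1}(n)^2$, which for our $\Phi$ would be of order $n/\log^\alpha n$. The case $p=2$ was raised in connection with signal recovery; see \cite[Section 1]{Burstein} and \cite{ILLY}. Kashin and Limonova \cite{KL} studied this space with coefficients measured in $l^\infty$. Limonova \cite{Limonova} treated $l^2$ coefficients and $L^p$-bounded systems, losing a power of $\log n$. For uniformly bounded systems, Burstein \cite{Burstein} reduced the loss as follows.

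\begin{theorem}[Burstein]\label{thm:burstein}
Let $(\varphi_i)_{i=1}^n$ be orthogonal with $\|\varphi_i\|_\infty\le1$, and let $n$ be large. Keep each index independently with probability $1/(e\log^{\alpha+1}n)$. With probability at least $1/4$, the resulting set $I$ has at least its expected size and
$$
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi\le K(\alpha)(\log\log n)^{\alpha/2}\|a\|_2\qquad\text{for all }a.
$$
\end{theorem}

Burstein also showed that this factor is necessary for Bernoulli subsets of the trigonometric system. By contrast, Milman's form of Dvoretzky's theorem \cite{MS} gives a constant bound on a uniformly random subspace of dimension $n/\log^\alpha n$. Every nonzero element of such a subspace involves almost all of the $\varphi_i$.

We ask how many of the $\varphi_i$ must be combined in each basis function before the factor $(\log\log n)^{\alpha/2}$ disappears. The answer is governed by
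\begin{equation}\label{eq:Theta}
\Theta(n,m,b)=1+\frac mn\log^\alpha n+\frac1b\log^\alpha\Big(e+\frac{\log n}{\log(en/m)}\Big).
\end{equation}
Theorem \ref{thm:main} shows that, for $mb\le n$, a family of $m$ random disjoint blocks of length $b$ has constant at most $K(\alpha)\Theta^{1/2}$. Theorem \ref{thm:sharp} shows that no $m$-dimensional space spanned by $b$-term trigonometric polynomials with frequencies in $[n]$ does better, up to constants. At every density $m/n=\log^{-\rho}n$ with fixed $\rho\ge\alpha$, the critical length is therefore of order $(\log\log n)^\alpha$.

\begin{remark}
The case $b=1$ is the subsystem problem. There the lower bound shows that the factor in Theorem \ref{thm:burstein} cannot be improved by any choice of subset, which \cite{Burstein} leaves open. That case rests on known ideas. One is Talagrand's theorem. The other is Bourgain's observation that dense sets of Walsh functions contain large cosets \cite[Appendix]{GMPT}, together with its analogue for parallelepipeds \cite{FP}. Our main contribution is the dependence on $b$.
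\end{remark}

\begin{remark}
Let $U$ map $l_n^2$ into a $2$-smooth space, and put $S=\max_i\|Ue_i\|$. On $n/b$ random coordinates, Talagrand's method bounds the expected squared norm of $U$ by $C(S^2\log n+\|U\|^2/b)$. This logarithm is the source of the factor in Theorem \ref{thm:burstein}. Theorem \ref{thm:abstract} gives $C(S^2+\|U\|^2/b)$ for $n/b$ random blocks of length $b$, which is the classical bound for a uniformly random subspace of that dimension.

Random signed sums of Fourier rows were used by Nelson, Price and Wootters \cite{NPW} to build restricted isometries. Bourgain, Dirksen and Nelson \cite{BDN} studied sparse sign matrices on general sets. Their estimates involve powers of $\log n$, and so do not reach the block lengths that matter here.
\end{remark}

\section{Results}

We first prove the block restriction theorem in Banach spaces. The main step is the case $b=2$, which is then iterated. Next we apply the theorem to $L^2(\log L)^\alpha$, and last we prove the lower bound. The values of constants may change between occurrences.

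\subsection{Random Blocks in Banach Spaces}

\begin{definition}
A complex Banach space $X$ is $2$-smooth with constant $D\ge2$ if
\begin{equation}\label{eq:smooth}
\|v+u\|^2+\|v-u\|^2\le2\|v\|^2+D\|u\|^2\qquad(u,v\in X).
\end{equation}
\end{definition}

Throughout this subsection $X$ is such a space, and $C$ depends only on $D$. For each $v\in X$ fix $J_v\in X^*$ with $\|J_v\|=\|v\|$ and $J_v(v)=\|v\|^2$. From $2\re J_v(v-u)\le\|v\|^2+\|v-u\|^2$ we get $\|v-u\|^2\ge\|v\|^2-2\re J_v(u)$. Hence
\begin{equation}\label{eq:taylor}
\|v+u\|^2\le\|v\|^2+2\re J_v(u)+D\|u\|^2 .
\end{equation}

Let $x_1,\dots,x_n\in X$, and put $S=\max_i\|x_i\|$. Define $U:l_n^2\to X$ by $Ue_i=x_i$, and let $U_I$ be its restriction to the coordinates in $I\subset[n]$. Set
$$
T=\big\{(x^*(x_i))_{i=1}^n:\ \|x^*\|\le1\big\}\subset\C^n .
$$
By duality, $\|U_I\|^2=\sup_{t\in T}\sum_{i\in I}|t_i|^2$.

\begin{definition}\label{def:blocks}
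Let $m,b$ be positive integers with $mb\le n$. Let $\pi$ be a uniform random permutation of $[n]$, and let $\eps_1,\dots,\eps_n$ be uniform random signs, all independent. The random blocks of length $b$ are
$$
z_j=\frac1{\sqrt b}\sum_{l=(j-1)b+1}^{jb}\eps_l\,x_{\pi(l)},\qquad j\in[m].
$$
We write $U_{m,b}:l^2_m\to X$ for the operator $e_j\mapsto z_j$.
\end{definition}

The first lemma is the greedy approximation of \cite[Section 2.2]{BIK}. We count its states as multisets rather than as ordered histories. As in the Maurey--Carl entropy bound \cite{Carl}, this replaces $k\log n$ by about $k\log(n/k)$, a saving that is essential below.

\begin{lemma}\label{lem:nets}
Let $\sigma>0$ and $S\le\sigma$. There are sets $V_{j,k}\subset\C^n$ for $j\ge1$ and $k\ge0$, increasing in $k$ and of size at most $\binom{4n+k}{k}$, with the following property. Every $t\in T$ admits integers $k_j\ge0$ and vectors $y^j\in V_{j,k_j}$ such that
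\begin{equation}\label{eq:nets}
\|t-y^j\|_\infty\le2^{-j}\quad(j\ge1),\qquad\sum_{j\ge1}4^{-j}k_j\le8D\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta_j=2^{-j}/(2D\sigma^2)$. Call the $4n$ vectors $\omega x_i$ with $\omega^4=1$ atoms. Let $V_{j,k}$ consist of the vectors $(J_v(x_i))_i$, where $v$ is $\eta_j$ times a sum of at most $k$ atoms, repetitions allowed. Counting multisets gives the size bound.

Let $t_i=x^*(x_i)$ with $\|x^*\|\le1$, and set $F(v)=2\re x^*(v)-\|v\|^2$. Then $F(0)=0$ and $F\le1$. Starting from $v=0$, run stages $j=1,2,\dots$ as follows. As long as some $i$ has $|(x^*-J_v)(x_i)|>2^{-j}$, choose an atom with $\re(x^*-J_v)(\omega x_i)\ge2^{-j-1}$ and add $\eta_j\omega x_i$ to $v$. By \eqref{eq:taylor}, this increases $F$ by at least
$$
\eta_j2^{-j}-D\eta_j^2\sigma^2=\frac{4^{-j}}{4D\sigma^2}.
$$
So stage $j$ ends after a finite number $n_j$ of steps, and $\sum_j4^{-j}n_j\le4D\sigma^2$.

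Let $y^j=(J_v(x_i))_i$ at the end of stage $j$. Since $\eta_l=2^{j-l}\eta_j$, this $v$ is $\eta_j$ times a sum of $k_j=\sum_{l\le j}2^{j-l}n_l$ atoms. Finally, $\sum_j4^{-j}k_j=2\sum_l4^{-l}n_l$.
\end{proof}

We collect some consequences, assuming
\begin{equation}\label{eq:normal}
\|U\|\le1,\qquad S\le\sigma,\qquad 0<\sigma\le1 .
\end{equation}
Then every $t\in T$ has $\|t\|_2\le1$ and $\|t\|_\infty\le\sigma$. Put $A_j(y)=\{i:|y_i|>2\cdot2^{-j}\}$, and for $t\in T$ write $A_j=A_j(y^j)$. By \eqref{eq:nets},
\begin{equation}\label{eq:levels}
\{i:|t_i|>3\cdot2^{-j}\}\subset A_j\subset\{i:|t_i|>2^{-j}\},\qquad |A_j|\le4^j,\qquad\sum_j4^{-j}|A_j|\le\frac43 .
\end{equation}
The level of a number $u\in(0,\sigma]$ is the integer $j\ge1$ with $3\cdot2^{-j}<u\le6\cdot2^{-j}$. It satisfies $2^{-j}<\sigma$.

Let $\ell(k)=k+\log\binom{4n+k}k$. For $k\ge1$ we have $\ell(k)\le k(2+\log(1+4n/k))$. Using $1+4n/k\le(n/a)(1+4a/k)$ and $\log(1+x)\le\sqrt x$, we obtain
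\begin{equation}\label{eq:ell}
\ell(k)\le k\Big(2+\log\frac na\Big)+2\sqrt{ka}\qquad(k\ge0,\ 1\le a\le n).
\end{equation}

\begin{lemma}\label{lem:union}
Assume \eqref{eq:normal}. Let $\xi(A)$, for $A\subset[n]$, be random variables with $\E e^{\xi(A)}\le1$. There are random variables $Z_j\ge0$ such that, for all $t\in T$ and $j\ge1$,
$$
\xi(A_j)\le\ell(k_j)+Z_j .
$$
Moreover, $Z=\sum_{j:\,2^{-j}<\sigma}4^{-j}Z_j$ satisfies $\E Z\le2\sigma^2$.
\end{lemma}

\begin{proof}
Take
$$
Z_j=\log\Big(1+\sum_{k\ge0}\sum_{y\in V_{j,k}}e^{\xi(A_j(y))-\ell(k)}\Big).
$$
The first claim is immediate. Jensen's inequality gives $\E Z_j\le\log(1+\sum_{k\ge0}e^{-k})\le1$, and the second follows.
\end{proof}

The next lemma is a form of Talagrand's theorem; see also \cite[Lemma 2.1]{BIK}. We include the short proof.

\begin{lemma}\label{lem:subset}
Assume \eqref{eq:normal} and $n\ge2$. If $I$ is a uniform random subset of $[n]$ of size $\rho n$, then for every $\lambda\ge1$,
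$$
\E\|U_I\|^2\le C\Big(\rho e^\lambda+\frac{\sigma^2\log n}\lambda\Big).
$$
\end{lemma}

\begin{proof}
For $A\subset[n]$,
$$
\E e^{\lambda|A\cap I|}=\sum_{B\subset A}(e^\lambda-1)^{|B|}\Pr(B\subset I)\le(1+\rho e^\lambda)^{|A|}.
$$
So Lemma \ref{lem:union} applies to $\xi(A)=\lambda|A\cap I|-\rho e^\lambda|A|$. Also $\ell(k)\le Ck\log n$, by \eqref{eq:ell} with $a=1$. Sorting the nonzero $|t_i|$ by level and using \eqref{eq:nets} and \eqref{eq:levels}, we get
$$
\sum_{i\in I}|t_i|^2\le36\sum_{j:\,2^{-j}<\sigma}4^{-j}|A_j\cap I|\le\frac C\lambda\big(\rho e^\lambda+\sigma^2\log n+Z\big).
$$
Take the supremum over $t\in T$ and then the expectation.
\end{proof}

We turn to pairs. The partner of an index lies in a given set $A$ with probability about $|A|/n$. This supplies a gain of order $\log(n/|A|)$ for each pair inside $A$, which cancels the logarithm in \eqref{eq:ell}. The division into heavy and light pairs follows the Kahn--Szemer\'edi argument for random regular graphs \cite{FKS}.

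\begin{proposition}\label{prop:pairs}
If $n$ is even, then
$$
\E\|U_{n/2,2}\|^2\le\tfrac12\|U\|^2+C\,\|U\|^{23/12}S^{1/12}.
$$
\end{proposition}

\begin{proof}
We may assume $\|U\|=1$, so that \eqref{eq:normal} holds with $\sigma=S$. Call the sets $\{\pi(2l-1),\pi(2l)\}$ pairs, and put
$$
Q(t)=\sum_{l=1}^{n/2}\eps_{2l-1}\eps_{2l}\re\big(t_{\pi(2l-1)}\overline{t_{\pi(2l)}}\big).
$$
Then $\|U_{n/2,2}\|^2=\sup_{t\in T}(\frac12\|t\|_2^2+Q(t))$. It suffices to show that $\E\sup_TQ\le C\sigma^{1/12}$. Set $L=\sigma^{-1/6}\ge1$.

\medskip
\emph{Heavy pairs.} Let $N(A)$ be the number of pairs contained in a nonempty set $A$, and let $p=|A|/n$. Any $s$ prescribed pairs all lie in $A$ with probability at most $p^{2s}$. Expanding the product, we get for $z\ge0$
$$
\E(1+z)^{N(A)}\le(1+zp^2)^{n/2}\le e^{zp|A|/2}.
$$
Take $1+z=e^{\lambda_A}$, where $\lambda_A=1+\frac12\log(1/p)$. Then Lemma \ref{lem:union} applies to
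$$
\xi(A)=\lambda_AN(A)-2\sqrt p\,|A|,\qquad\xi(\emptyset)=0.
$$
By \eqref{eq:ell}, $\ell(k)\le2k\lambda_A+2\sqrt{k|A|}$. Dividing by $\lambda_{A_j}\ge1$, we find for all $t\in T$ and all $j$ that
\begin{equation}\label{eq:count}
N(A_j)\le2\sqrt{|A_j|/n}\;|A_j|+2k_j+2\sqrt{k_j|A_j|}+Z_j .
\end{equation}
This is trivial when $A_j$ is empty.

Given $t$, call a pair $\{i,i'\}$ heavy if $u=\min(|t_i|,|t_{i'}|)>L/\sqrt n$. If $j$ is the level of $u$, then the pair lies in $A_j$, and $|A_j|\le4^j\le36n/L^2$. Multiply \eqref{eq:count} by $36\cdot4^{-j}$ and sum over the levels that occur. By \eqref{eq:nets}, \eqref{eq:levels} and Cauchy--Schwarz,
$$
\sum_{\text{heavy}}\min(|t_i|,|t_{i'}|)^2\le C(L^{-1}+\sigma^2+\sigma+Z).
$$
The pairs are disjoint and $\|t\|_2\le1$, so another use of Cauchy--Schwarz gives
\begin{equation}\label{eq:heavy}
\sum_{\text{heavy}}|t_i||t_{i'}|\le C(L^{-1}+\sigma+Z)^{1/2}.
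\end{equation}

\medskip
\emph{Truncation.} Let $\tau$ project each coordinate radially onto the disc of radius $L^2/\sqrt n$. It is $1$-Lipschitz in each coordinate. It changes the term of $Q$ belonging to $\{i,i'\}$ only if $\max(|t_i|,|t_{i'}|)>L^2/\sqrt n$, and then by at most $|t_i||t_{i'}|$. If such a pair is not heavy, then $|t_i||t_{i'}|\le L^{-1}\max(|t_i|,|t_{i'}|)^2$. With \eqref{eq:heavy}, this yields
\begin{equation}\label{eq:trunc}
\E\sup_{t\in T}|Q(t)-Q(\tau t)|\le L^{-1}+C(L^{-1}+\sigma+\E Z)^{1/2}\le C\sigma^{1/12}.
\end{equation}

\medskip
\emph{Light pairs.} Let $j$ be the least integer with $2^j\ge L\sqrt n$, and put $k=\lfloor32D\sigma^2L^2n\rfloor$. By \eqref{eq:nets}, for each $t\in T$ there is $y\in V_{j,k}$ with $\|\tau t-\tau y\|_2\le L^{-1}$. In particular $\|\tau y\|_2\le2$. Since $Q$ is a real quadratic form with $|Q(w)|\le\frac12\|w\|_2^2$, we have $|Q(\tau t)-Q(\tau y)|\le2/L$.

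By \eqref{eq:ell} with $a=n$, and since $\sigma L\le1$,
$$
\log|V_{j,k}|\le2k+2\sqrt{kn}\le C\sigma Ln .
$$
Fix $\pi$ and $y$ with $\|\tau y\|_2\le2$. Then $Q(\tau y)$ is a Rademacher sum whose squared coefficients add up to at most $4L^4/n$. The standard bound for a maximum of subgaussian variables gives
$$
\E\sup_{t\in T}Q(\tau t)\le\frac2L+\frac{2L^2}{\sqrt n}\sqrt{2\log|V_{j,k}|}\le\frac2L+CL^{5/2}\sigma^{1/2}\le C\sigma^{1/12}.
$$
Together with \eqref{eq:trunc}, this proves the proposition.
\end{proof}

Because the leading coefficient is exactly $\frac12$, the proposition can be iterated with only a bounded total loss.

\begin{theorem}\label{thm:abstract}
Let $X$ be $2$-smooth with constant $D$, and let $x_1,\dots,x_n\in X$. Let $mb\le n$, and let $I=\pi([mb])$ be the set of indices used by the random blocks. Then
$$
\E\|U_{m,b}\|^2\le C(D)\Big(S^2+\frac1b\,\E\|U_I\|^2\Big).
$$
\end{theorem}

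\begin{remark}
Both terms are needed. Orthonormal vectors in a Hilbert space have $\|U_{m,b}\|=S$. In every space $\E\|U_{m,b}\|^2\ge b^{-1}\E\|U_I\|^2$: fix $\pi$, take $t\in T$ that attains $\|U_I\|$, and average over the signs.
\end{remark}

\begin{proof}
Suppose first that $b=2^h$ and $n=mb$. Normalize so that $S=1$, and put $R=\|U\|\ge1$. For $0\le k\le h$ let $U_k=U_{n/2^k,2^k}$, all built from the same permutation and signs. Let $S_k$ be the largest norm of a block of length $2^k$, and set
$$
r_k=\E\|U_k\|^2,\qquad s_k=\E S_k^2,\qquad R_k=2^{-k/2}R .
$$
Each block of length $2^{k+1}$ is the sum of two consecutive blocks of length $2^k$, divided by $\sqrt2$. In particular $\|U_{k+1}\|\le\|U_k\|$.

The joint law of the blocks of length $2^k$ is unchanged if we permute them and change their signs, independently at random, before pairing them. So we may apply Proposition \ref{prop:pairs} conditionally on these blocks. By H\"older's inequality,
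\begin{equation}\label{eq:recursion}
r_{k+1}\le\tfrac12r_k+Cr_k^{23/24}s_k^{1/24}\qquad(k<h).
\end{equation}

We next bound $s_k$ for $k<h$, so that $2^k\le n/2$. Put $v_l=\sum_{i\le l}\eps_ix_{\pi(i)}$. By \eqref{eq:taylor},
$$
\|v_l\|^2\le\|v_{l-1}\|^2+d_l+D,\qquad d_l=2\eps_l\re J_{v_{l-1}}(x_{\pi(l)}).
$$
The $d_l$ are martingale differences, so $\E\|v_l\|^2\le Dl$. For $l\le2^k$, the index $\pi(l)$ is conditionally uniform on at least $n/2$ values. Since $\sum_i|J_v(x_i)|^2\le R^2\|v\|^2$,
$$
\E d_l^2\le\frac{8R^2}n\,\E\|v_{l-1}\|^2\le\frac{8DR^2(l-1)}n .
$$
The first block $z_1=2^{-k/2}v_{2^k}$ therefore satisfies
$$
\E\big(\|z_1\|^2-D\big)_+^2\le4^{-k}\sum_{l\le2^k}\E d_l^2\le\frac{4DR^2}n .
$$
Summing over the $n/2^k$ identically distributed blocks gives $\E(S_k^2-D)_+^2\le4DR_k^2$. Hence $s_k\le D+2\sqrt D\,R_k$, which is at most $CR_k$ when $R_k\ge1$.

Put $q_k=\max(1,r_k/R_k^2)$, so that $q_0=1$. If $k<h$ and $R_k\ge1$, then \eqref{eq:recursion} gives
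$$
q_{k+1}\le q_k\big(1+CR_k^{-1/24}\big).
$$
The numbers $R_k^{-1/24}$ with $R_k\ge1$ form a geometric progression whose sum is bounded by an absolute constant. Let $k_*$ be the first $k$ for which $k=h$ or $R_k<1$. Then $q_{k_*}\le C$, and
$$
r_h\le r_{k_*}\le CR_{k_*}^2\le C(1+R^2/b).
$$
This proves the theorem when $b=2^h$ and $n=mb$. For $b=2^h$ and $mb<n$, condition on $I$ and apply this case to $(x_i)_{i\in I}$.

For general $b$, condition on $I$ again, and take a power of two $b'\in(b/2,b]$. The first $b'$ terms of the blocks define a copy of $\sqrt{b'/b}\,U_{m,b'}$ for the system $(x_i)_{i\in I}$. The last $b'$ terms define another copy. Averaging the second copy over the signs that it shares with the first leaves exactly the last $b-b'$ terms. The triangle inequality and Jensen's inequality finish the proof.
\end{proof}

\subsection{Main Result}

From now on, $K$ and $c$ are positive constants depending only on $\alpha$. We abbreviate
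$$
\delta=\frac mn,\qquad M=\frac{\log n}{\log(e/\delta)},
$$
so that $\Theta(n,m,b)=1+\delta\log^\alpha n+b^{-1}\log^\alpha(e+M)$.

We need a $2$-smooth norm that controls $\|\cdot\|_\Phi$. For $f\in L^4$ and integers $r\ge1$, define
$$
\|f\|_{(r)}^2=\inf_{\substack{f=g+h\\ g,h\in L^4}}\big(\|g\|_2^2+e^{-2r}\|h\|_4^2\big),\qquad\|f\|_X^2=\sum_{r\ge1}r^{\alpha-1}\|f\|_{(r)}^2 .
$$
Clearly $\|f\|_{(r)}\le\min(\|f\|_2,e^{-r}\|f\|_4)$, so $\|f\|_X\le K\|f\|_4$.

\begin{lemma}\label{lem:norm}
The norms $\|\cdot\|_{(r)}$ and $\|\cdot\|_X$ satisfy \eqref{eq:smooth} with $D=6$. If $f\in L^4$ and $\|f\|_2\le1$, then $\|f\|_\Phi^2\le K(1+\|f\|_X^2)$.
\end{lemma}

\begin{proof}
For complex numbers, $\frac12(|v+u|^4+|v-u|^4)\le(|v|^2+3|u|^2)^2$. Integrating and taking square roots, we get for functions
$$
\tfrac12\big(\|v+u\|_4^2+\|v-u\|_4^2\big)\le\big\||v|^2+3|u|^2\big\|_2\le\|v\|_4^2+3\|u\|_4^2 .
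$$
So $L^4$, like $L^2$, satisfies \eqref{eq:smooth} with $D=6$. Decompose $u$ and $v$, add the $L^2$ inequality to $e^{-2r}$ times the $L^4$ inequality, and take infima. This gives \eqref{eq:smooth} for $\|\cdot\|_{(r)}$, and summing over $r$ gives it for $\|\cdot\|_X$.

Let $\|f\|_2\le1$ and $E_r=\{|f|>e^{2r}\}$, so that $P(E_r)\le e^{-4r}$. If $f=g+h$, then $\|f1_{E_r}\|_2\le\|g\|_2+e^{-r}\|h\|_4$ by H\"older's inequality. Thus $\|f1_{E_r}\|_2^2\le2\|f\|_{(r)}^2$. For $k\ge1$ we have pointwise
$$
\Phi(|f|/k)\le Kk^{-2}|f|^2\Big(1+\sum_{r\ge1}r^{\alpha-1}1_{E_r}\Big).
$$
The integral of the right side is at most $Kk^{-2}(1+2\|f\|_X^2)$, which proves the second claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha>0$, $n\ge3$ and $mb\le n$. Let $(\varphi_i)_{i=1}^n$ be orthogonal functions with $\|\varphi_i\|_4\le1$, for example with $\|\varphi_i\|_\infty\le1$. Let $\psi_1,\dots,\psi_m$ be their random blocks of length $b$, as in Definition \ref{def:blocks}. With probability at least $3/4$,
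$$
\Big\|\sum_{j=1}^ma_j\psi_j\Big\|_\Phi\le K(\alpha)\,\Theta(n,m,b)^{1/2}\,\|a\|_2\qquad\text{for all }a\in\C^m .
$$
\end{theorem}

\begin{remark}
For large $n$ we may take $m=\lfloor n/\log^\alpha n\rfloor$ and $b=\lceil(\log\log n)^\alpha\rceil$. Then $\Theta\le K$, and we obtain a constant bound in dimension comparable to $\Phi^{-1}(n)^2$. This is the $p=2$ analogue of Ryou's theorem, for a block system in place of a subsystem. If the $\varphi_i$ are orthonormal and bounded by $1$, then the $\psi_j$ are orthonormal and bounded by $\sqrt b$.
\end{remark}

\begin{proof}
Let $X$ be the span of the $\varphi_i$ with the norm $\|\cdot\|_X$, and take $x_i=\varphi_i$. Then $S\le K$, and $I=\pi([mb])$ is a uniform random set of density $b\delta$.

Write $\|U_I\|_{(r)}$ for the operator norm into $\|\cdot\|_{(r)}$. For that norm, \eqref{eq:normal} holds with $\sigma=e^{-r}$. Fix $\lambda\ge1$ and put $N=\lambda^{-1}\log n$. Orthogonality, Lemma \ref{lem:subset} and Cauchy--Schwarz give, respectively,
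$$
\|U_I\|_{(r)}^2\le1,\qquad\E\|U_I\|_{(r)}^2\le K(b\delta e^\lambda+Ne^{-2r}),\qquad\|U_I\|_{(r)}^2\le ne^{-2r}.
$$
Use the first bound for $r\le\log(e+N)$. Among the remaining $r$, use the second when $r\le\log n$ and the third when $r>\log n$. In these two ranges $Ne^{-2r}\le e^{-r}$ and $ne^{-2r}\le e^{-r}$, respectively. Therefore
$$
\E\|U_I\|^2\le\sum_{r\ge1}r^{\alpha-1}\E\|U_I\|_{(r)}^2\le K\big(\log^\alpha(e+N)+b\delta e^\lambda\log^\alpha n\big).
$$
By Theorem \ref{thm:abstract},
\begin{equation}\label{eq:lambda}
\E\|U_{m,b}\|^2\le K\Big(1+\delta e^\lambda\log^\alpha n+\frac1b\log^\alpha(e+N)\Big).
\end{equation}

If $\delta\le\log^{-2\alpha}n$, choose $\lambda=1+\frac12\log(1/\delta)$. Then $\delta e^\lambda\log^\alpha n\le e$ and $N\le2M$. Otherwise choose $\lambda=1$. Then $\log(e/\delta)\le K\sqrt{\log n}$, so $N=\log n\le KM^2$. In both cases the right side of \eqref{eq:lambda} is at most $K\Theta(n,m,b)$.

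By Markov's inequality, $\|U_{m,b}\|^2\le K\Theta$ with probability at least $3/4$. On this event, let $f=\sum_ja_j\psi_j$ with $\|a\|_2=1$. Then $\|f\|_2\le1$ and $\|f\|_X^2\le K\Theta$. Lemma \ref{lem:norm} gives $\|f\|_\Phi^2\le K\Theta$.
\end{proof}

\subsection{Sharpness Result}

Let $G$ be either the circle $\mathbb R/\mathbb Z$, with frequency set $\Gamma=[n]$, or a finite abelian group of order $n$, with $\Gamma=\widehat G$. The second case includes the Walsh system and $(\mathbb Z/N\mathbb Z)^d$. Give $G$ its Haar probability measure $P$. We write frequencies additively, and $\chi_\gamma$ is the character with frequency $\gamma$.

\begin{theorem}\label{thm:sharp}
Let $\alpha>0$, $n\ge3$ and $m,b\ge1$. Let $W$ be an $m$-dimensional space spanned by functions each of which is a linear combination of at most $b$ characters $\chi_\gamma$ with $\gamma\in\Gamma$. Then
$$
\kappa:=\sup_{0\ne f\in W}\frac{\|f\|_\Phi}{\|f\|_2}\ge c(\alpha)\,\Theta(n,m,b)^{1/2}.
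$$
\end{theorem}

\begin{remark}
The spanning functions may overlap, need not be orthogonal, and may have arbitrary coefficients. So for $mb\le n$, random disjoint blocks with coefficients $\pm b^{-1/2}$ are optimal among all such choices, up to a factor depending on $\alpha$.

In particular, a bound $\kappa\le\kappa_0$ forces $m\le K\kappa_0^2\,n/\log^\alpha n$. If also $m\ge n/\log^\rho n$, it forces $b\ge c(\alpha,\rho)\kappa_0^{-2}(\log\log n)^\alpha$.
\end{remark}

\begin{proof}
We first note that if $P(E)\le\mu$ with $0<\mu\le1$, then
\begin{equation}\label{eq:local}
\|f1_E\|_2^2\le K\log^{-\alpha}(e/\mu)\,\|f\|_\Phi^2 .
\end{equation}
Indeed, if $\|f\|_\Phi=1$, then $\int|f|^2\log^\alpha(e+|f|)\,dP\le K$. Splitting at $|f|=\mu^{-1/4}$ bounds the left side by $\mu^{1/2}+K\log^{-\alpha}(e+\mu^{-1/4})$. Taking $E=G$ in \eqref{eq:local} shows that $\kappa\ge c$, which accounts for the first term of $\Theta$.

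Let $\Pi$ be the orthogonal projection onto $W$, and put $w_\gamma=\|\Pi\chi_\gamma\|_2^2$. Then $0\le w_\gamma\le1$ and $\sum_{\gamma\in\Gamma}w_\gamma=m$. Choosing a basis of $W$ among the spanning functions shows that at most $bm$ of the $w_\gamma$ are nonzero.

Suppose that $h\in L^2$ is supported on a set of measure at most $\mu$. By \eqref{eq:local} and duality, $\|\Pi h\|_2^2\le K\kappa^2\log^{-\alpha}(e/\mu)\|h\|_2^2$. The same holds for each translate of $h$. Averaging over all translates gives
\begin{equation}\label{eq:test}
\sum_{\gamma\in\Gamma}w_\gamma|\widehat h(\gamma)|^2\le K\kappa^2\log^{-\alpha}(e/\mu)\,\|h\|_2^2 .
\end{equation}
We apply this to two functions $h$.

\medskip
\emph{The density term.} Let $h$ be the indicator of $\{0\}$ if $G$ is finite, and of $[-\frac1{8n},\frac1{8n}]$ on the circle. In both cases $|\widehat h(\gamma)|^2\ge\|h\|_2^2/(8n)$ on $\Gamma$. So \eqref{eq:test} with $\mu=1/n$ gives $\kappa^2\ge c\,\delta\log^\alpha n$.

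\medskip
\emph{The block term.} If $m<24$, then $M\le5$, and this term is covered by $\kappa\ge c$. So assume $m\ge24$, that is, $24/\delta\le n$. Let $d\ge1$ be the least integer with $(24/\delta)^{2^d}>n$. Then $2^d\ge M/4$, so
\begin{equation}\label{eq:d}
\log(e+M)\le3d .
\end{equation}

Let $H_0=\{\gamma\in\Gamma:w_\gamma\ge1/(2b)\}$. The weights outside $H_0$ add up to at most $m/2$, so $|H_0|\ge m/2$. We find a $d$-dimensional cube in $H_0$ by the usual proof of Szemer\'edi's cube lemma. We construct frequencies $\gamma_1,\dots,\gamma_d$ and sets $H_{i}=H_{i-1}\cap(H_{i-1}-\gamma_{i})$ such that
$$
|H_i|\ge4n(\delta/8)^{2^i}.
$$
This bound holds for $i=0$. Suppose it holds for some $i<d$. By the choice of $d$, we have $|H_i|\ge4\cdot3^{2^i}\ge2\cdot3^i$. Let $\Sigma_i$ be the set of combinations of $\gamma_1,\dots,\gamma_i$ with coefficients in $\{0,\pm1\}$, so that $|\Sigma_i|\le3^i$. At least $|H_i|^2/2$ ordered pairs in $H_i$ have their difference outside $\Sigma_i$. Since $|\Gamma-\Gamma|\le2n$, some $\gamma_{i+1}\notin\Sigma_i$ is the difference of at least $|H_i|^2/(4n)$ pairs. This gives the bound for $i+1$.

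Pick $\gamma_0\in H_d$. The cube $\mathcal Q=\gamma_0+\{0,\gamma_1\}+\dots+\{0,\gamma_d\}$ lies in $H_0$. By construction, no nontrivial combination of $\gamma_1,\dots,\gamma_d$ with coefficients in $\{0,\pm1\}$ vanishes. In particular $|\mathcal Q|=2^d$. Put
$$
g=2^{-d/2}\sum_{\gamma\in\mathcal Q}\chi_\gamma,\qquad Y=\sum_{i=1}^d\re\chi_{\gamma_i},\qquad E=\{Y\ge d/4\}.
$$
The set $E$ is small, by the standard Riesz product argument. For $s>0$, convexity and the absence of relations give
$$
\int e^{sY}dP\le\int\prod_{i=1}^d\big(\cosh s+\sinh s\,\re\chi_{\gamma_i}\big)\,dP=\cosh^ds\le e^{s^2d/2}.
$$
Taking $s=1/4$ yields $P(E)\le e^{-d/32}$.

On the other hand, $E$ carries a fixed share of $|g|^2$. For each $i$, at least half of the points $\gamma\in\mathcal Q$ have $\gamma+\gamma_i\in\mathcal Q$. Hence $\int Y|g|^2dP\ge d/2$. Since $Y\le d$ and $\|g\|_2=1$, it follows that $\int_E|g|^2dP\ge1/3$.

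Take $h=g1_E$. By Cauchy--Schwarz,
$$
\sum_{\gamma\in\mathcal Q}|\widehat h(\gamma)|^2\ge|\langle h,g\rangle|^2=\|h\|_2^4\ge\tfrac13\|h\|_2^2 .
$$
Since $w_\gamma\ge1/(2b)$ on $\mathcal Q$, inequality \eqref{eq:test} with $\mu=e^{-d/32}$ gives $\kappa^2\ge c\,d^\alpha/b$. By \eqref{eq:d},
$$
\kappa^2\ge\frac cb\log^\alpha(e+M).
$$
Thus $\kappa^2$ is at least a constant multiple of each of the three terms of $\Theta(n,m,b)$.
\end{proof}

\end{document}
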